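\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\title{A Reflection Proof for Projected Subgradient Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Felzenszwalb and Lee proved that when projected subgradient ascent is
applied to a continuous convex function on a compact convex subset of a
Hilbert space, its accumulation points are first-order stationary. We
give a short proof based on reflection: a point is stationary exactly
when it minimizes the function over the feasible set reflected through
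that point. One inequality then yields the theorem, with no bound on
the subgradients and no use of weak convergence. The feasible set need
not be compact, and the step sizes need not be bounded above.
\end{abstract}
\maketitle

\section{Introduction}

Let $S$ be a nonempty closed convex subset of a real Hilbert space
$\cH$, and let $f:\cH\to\rr$ be continuous and convex. Projected
subgradient ascent approaches the problem
\[
\max_{x\in S} f(x)
\]
by repeatedly moving along a subgradient of $f$ and projecting back
onto $S$. The main theorem of Felzenszwalb and Lee
\cite[Theorem~3.14]{FL} says that the iterates can accumulate only at
first-order stationary points, provided $S$ is compact and the step
sizes satisfy $0<\liminf\eta_k\le\limsup\eta_k<\infty$.

Here we give a simpler proof. Stationarity of $x$ asks for a subgradient
at $x$ that is normal to $S$. This is equivalent to
\begin{equation}\label{eq:reflect}
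f(2x-z)\ge f(x)\qquad\text{for all }z\in S
\end{equation}
(Lemma~\ref{lem:reflect}). Condition \eqref{eq:reflect} involves only
\emph{values} of $f$, so continuity of $f$ is enough to pass to the
limit in it. The resulting proof needs neither compactness nor the
upper bound on the step sizes (Theorem~\ref{thm:main}). It is contained
in Sections~\ref{sec:reflect} and~\ref{sec:convex}.

The other sections are complements. Section~\ref{sec:single} gives a
short proof of the second principal result of \cite{FL}, on linear
optimization by one projection. Section~\ref{sec:steps} applies the
reflection argument to all step sizes with a divergent sum, and to the
conditional gradient method with unit steps.

Projected subgradient ascent is a special case of the proximal method
for differences of convex functions, studied in finite dimensions in
\cite{SSC,MM,SOS,AN}. The closest proofs we know, those of \cite{FL}
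and of An and Nam \cite[Theorem~3.5]{AN}, follow a common plan. They show
that $x_{k+1}-x_k\to0$, bound the subgradients, extract a (weakly)
convergent subsequence of them, and identify its limit using closedness
of the graphs of two subdifferentials. Related algorithms are analyzed
similarly in \cite[Proposition~4]{BB} and \cite[Theorem~D.2]{GH}. Our
proof keeps the standard ascent estimate with which this plan begins
and omits the four steps just listed.

The reflection criterion has classical roots. It is the usual
optimality condition for convex \emph{minimization}, applied to the set
$2x-S$, and its infinitesimal counterpart is Clarke's identity
$(-f)^\circ(x;v)=f^\circ(x;-v)$ for generalized directional derivatives
\cite[Section~2.1]{Clarke}. We include a direct proof. Our contribution
is to use the criterion in place of a limit of subgradients, which we
have not seen done elsewhere.

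\section{Linear Optimization by One Projection}\label{sec:single}

Write $P_S(y)$ for the point of $S$ nearest to $y$. Recall that
$p=P_S(y)$ satisfies
\begin{equation}\label{eq:proj}
\langle y-p,\,z-p\rangle\le0\qquad\text{for all }z\in S.
\end{equation}
For $c\in\cH$, let $\cM(c)$ be the closed convex set of maximizers of
$\langle c,\cdot\rangle$ over $S$.

The next statement is \cite[Theorem~2.7]{FL}. It is also an instance of
the strong convergence of resolvents of maximal monotone operators
(see, e.g., \cite{Kido}). We prove it with a Cauchy estimate, an idea
that goes back to Halpern's work on nonexpansive maps \cite{Halpern}.
The theorem is not used later.

\begin{thm}\label{thm:single}
Let $x_0,c\in\cH$ with $\cM(c)\neq\emptyset$. Then
$x^\eta=P_S(x_0+\eta c)$ converges in norm to $x^*=P_{\cM(c)}(x_0)$ as
$\eta\to\infty$.
\end{thm}

\begin{proof}
For $\eta>0$ and $z\in S$, put
\[
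F_\eta(z)=\|z-x_0\|^2+2\eta\langle c,\,x^*-z\rangle .
\]
Both terms are nonnegative. Since $F_\eta(z)-\|x_0+\eta c-z\|^2$ does
not depend on $z$, inequality \eqref{eq:proj} gives
$F_\eta(x^\eta)+\|z-x^\eta\|^2\le F_\eta(z)$. Hence, for $0<s\le t$,
\[
F_s(x^s)+\|x^t-x^s\|^2\le F_s(x^t)\le F_t(x^t)\le F_t(x^*)=\|x^*-x_0\|^2 .
\]
Thus $F_t(x^t)$ is nondecreasing and bounded, so it converges, and the
same chain shows that $x^t$ is Cauchy as $t\to\infty$. Let
$\bar x\in S$ be its limit. The bound $F_t(x^t)\le\|x^*-x_0\|^2$ forces
$\langle c,x^*-\bar x\rangle=0$ and $\|\bar x-x_0\|\le\|x^*-x_0\|$. So
$\bar x$ is the point of $\cM(c)$ nearest to $x_0$.
\end{proof}

\section{Stationarity of Projected Subgradient Ascent}

From now on $f:\cH\to\rr$ is continuous and convex, and $S\subseteq\cH$
is nonempty, closed and convex. As in \cite{FL}, accumulation points
are taken in the norm topology. We write $g\in\partial f(x)$ when
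$f(y)\ge f(x)+\langle g,y-x\rangle$ for all $y\in\cH$.

\begin{defin}[Projected Subgradient Ascent]
Given $x_0\in S$ and step sizes $\eta_k>0$, \emph{projected subgradient
ascent} (PGA) picks any $g_k\in\partial f(x_k)$ and sets
\[
x_{k+1}=P_S(x_k+\eta_kg_k).
\]
\end{defin}

\begin{defin}[First-Order Stationarity]
We call $x\in S$ \emph{first-order stationary} if some
$g\in\partial f(x)$ has $\langle g,z-x\rangle\le0$ for every $z\in S$.
\end{defin}

Apart from \eqref{eq:proj}, the only result we quote is the existence
of subgradients, which is already needed for PGA to be well defined:
\emph{a convex function $\cH\to\rr$ that is bounded above near a point
has a subgradient at that point} (see, e.g.,
\cite[Chapter~I, Lemma~2.1 and Proposition~5.2]{ET}).

\subsection{Reflection}\label{sec:reflect}

We first restate stationarity without subgradients.

\begin{lem}\label{lem:reflect}
A point $x\in S$ is first-order stationary if and only if
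$f(2x-z)\ge f(x)$ for all $z\in S$.
\end{lem}

\begin{proof}
If $g$ witnesses stationarity, then
$f(2x-z)\ge f(x)+\langle g,x-z\rangle\ge f(x)$.

For the converse, let
\[
\varphi(y)=\inf_{z\in S}f(y+x-z).
\]
This function is convex, being a partial infimum of a jointly convex
function. Taking $z=x$ shows $\varphi\le f$, and the hypothesis gives
$\varphi(x)=f(x)$. So $\varphi$ is bounded above near $x$, and it is
real-valued because $\varphi(y)+\varphi(2x-y)\ge2\varphi(x)$. Any
$g\in\partial\varphi(x)$ satisfies
\[
f(y+x-z)\ge f(x)+\langle g,\,y-x\rangle
\qquad\text{for all }y\in\cH,\ z\in S.
\]
Setting $z=x$ gives $g\in\partial f(x)$, and setting $y=z$ gives
$\langle g,z-x\rangle\le0$.
\end{proof}

\subsection{Accumulation Points}\label{sec:convex}

The following theorem contains \cite[Theorem~3.14]{FL}.

\begin{thm}\label{thm:main}
Let $f:\cH\to\rr$ be continuous and convex, and let $S\subseteq\cH$ be
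nonempty, closed and convex. If $\{x_k\}$ is generated by PGA and
$\liminf_{k\to\infty}\eta_k>0$, then every accumulation point of
$\{x_k\}$ is first-order stationary.
\end{thm}

\begin{proof}
Put $u_k=(x_{k+1}-x_k)/\eta_k$. For every $z\in S$,
\begin{equation}\label{eq:key}
f(x_{k+1})+f(2x_k-z)-2f(x_k)
\;\ge\;\langle g_k,\,x_{k+1}-z\rangle
\;\ge\;\eta_k\|u_k\|^2+\langle u_k,\,x_k-z\rangle .
\end{equation}
The first inequality is the sum of the subgradient inequalities for
$g_k$ at the points $x_{k+1}$ and $2x_k-z$. The second is
\eqref{eq:proj}, which here reads
$\langle g_k-u_k,\,z-x_{k+1}\rangle\le0$.

Suppose $x_{k_j}\to x$, so that $x\in S$. With $z=x_k$, \eqref{eq:key}
becomes the usual ascent estimate
\begin{equation}\label{eq:ascent}
f(x_{k+1})-f(x_k)\ge\eta_k\|u_k\|^2 .
\end{equation}
The values $f(x_k)$ are therefore nondecreasing, and since
$f(x_{k_j})\to f(x)$, the whole sequence of values tends to $f(x)$. As
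$\liminf\eta_k>0$, \eqref{eq:ascent} then gives $u_k\to0$.

Now fix $z\in S$, drop the nonnegative term $\eta_k\|u_k\|^2$ from
\eqref{eq:key}, and let $k=k_j\to\infty$. We obtain
$f(2x-z)-f(x)\ge0$, so $x$ is stationary by Lemma~\ref{lem:reflect}.
\end{proof}

\begin{rem}
The vector $g_k$ appears only in the middle of \eqref{eq:key}, and the
limit is taken only at the two ends. This is why the proof needs no
information about the size or the convergence of $\{g_k\}$.
\end{rem}

\subsection{Vanishing Steps and Conditional Gradient}\label{sec:steps}

Inequality \eqref{eq:key} also handles very small and infinite steps.
For small steps we combine it with a trapping argument familiar from
Kurdyka--\L ojasiewicz analysis (see, e.g., the proof of
\cite[Theorem~3.9]{AN}).

\begin{prop}\label{prop:divergent}
Theorem~\ref{thm:main} remains true when $\liminf\eta_k>0$ is weakened
to $\sum_k\eta_k=\infty$.
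\end{prop}

\begin{proof}
Let $x$ be an accumulation point. Inequalities \eqref{eq:key} and
\eqref{eq:ascent} hold for all positive step sizes, so
$f(x_k)\to f(x)$ and $\sum_k\eta_k\|u_k\|^2<\infty$.

Suppose $x$ is not stationary. Lemma~\ref{lem:reflect} gives $z\in S$
with $f(2x-z)<f(x)$. By continuity, there are $r,\delta>0$ and $K$ such
that the left side of \eqref{eq:key} is at most $-\delta$ whenever
$k\ge K$ and $\|x_k-x\|<r$. Put $\epsilon=\delta/(r+\|x-z\|)$. For such
$k$, \eqref{eq:key} and the Cauchy--Schwarz inequality give
$\|u_k\|\ge\epsilon$, and hence
\[
\|x_{k+1}-x_k\|=\eta_k\|u_k\|\le\epsilon^{-1}\eta_k\|u_k\|^2 .
\]
Choose $m\ge K$ with
$\|x_m-x\|+\epsilon^{-1}\sum_{k\ge m}\eta_k\|u_k\|^2<r$. By induction,
$\|x_k-x\|<r$ for all $k\ge m$. Then
$\epsilon^2\sum_{k\ge m}\eta_k\le\sum_{k\ge m}\eta_k\|u_k\|^2<\infty$,
a contradiction.
\end{proof}

\begin{example}
No summable sequence of step sizes has this property. If
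$\sum_k\eta_k=s<\infty$, take $f(x)=x$, $S=[0,s+1]$ and $x_0=0$. The
iterates tend to $s$, while the only stationary point is $s+1$.
\end{example}

By Theorem~\ref{thm:single}, a PGA step tends to a point of $\cM(g_k)$
as $\eta_k\to\infty$, if that set is nonempty. As observed in
\cite{FL}, this links PGA to the following method.

\begin{defin}[Unit-Step Conditional Gradient]
A sequence $\{x_k\}$ in $S$ is generated by the \emph{unit-step
conditional gradient method} if, for each $k$, we have
$x_{k+1}\in\cM(g_k)$ for some $g_k\in\partial f(x_k)$.
\end{defin}

Luss and Teboulle \cite[Theorem~6]{LT} prove stationarity of its
accumulation points when $f$ is continuously differentiable and $S$ is
a compact, possibly nonconvex, subset of $\rr^n$. For convex $S$,
reflection treats nonsmooth $f$ in any Hilbert space.

\begin{prop}
Every accumulation point of a sequence generated by the unit-step
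conditional gradient method is first-order stationary.
\end{prop}

\begin{proof}
Here $\langle g_k,x_{k+1}-z\rangle\ge0$ for all $z\in S$, so
\eqref{eq:key} holds with $0$ as its right side. Let $x_{k_j}\to x$.
Taking $z=x_k$ shows that $f(x_k)$ is nondecreasing, hence tends to
$f(x)$. Fixing $z$ and letting $k=k_j\to\infty$ gives
$f(2x-z)\ge f(x)$, and Lemma~\ref{lem:reflect} applies.
\end{proof}

\end{document}
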